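# Phylogenetic mixtures with many components: Log-log thresholds in the large-tree limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mossel and Roch showed that a mixture of a fixed number of independently labelled large phylogenies can be reconstructed efficiently by first sorting the sites into components. We study how far this extends when the number of components grows. Consider an equal-weight GTR mixture of $\Theta=\lfloor n^\gamma\rfloor$ independent relabellings of a known $n$-leaf tree, where $0<\gamma<1$ and the branch lengths are bounded and exceed a constant depending on the rate matrix.

We prove that the sequence length $k$ needed to sort the sites is of order $\Theta\log\log n$, and that this is attained in time $n^{O(\log\log n)}$. Throughout the range $\Theta\log n\le k\le\Theta^{2-\varepsilon}$, the degree a polynomial needs to tell whether two sites share a component is of exact order $\log n\log\log n$. The degree lower bound also holds for a simple function of the topologies. For $k\ge\Theta^{2+\varepsilon}$, constant degree and polynomial time suffice.

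## 1. Introduction

In a phylogenetic mixture, each of the $k$ sites of an alignment on $n$ species picks one of $\Theta$ trees and evolves on it by a Markov process. The choices are hidden. This gives two inference problems:

- *Site sorting.* Decide which sites picked the same tree.
- *Tree reconstruction.* Recover the $\Theta$ topologies.

Mossel and Roch [17] solved the second problem by way of the first. They assume that $\Theta$ is fixed, that the mixing frequencies are bounded below, that branch lengths lie in a fixed interval, and that the leaves of the trees are labelled independently at random. Their algorithm then needs polynomially many sites and polynomial time.

Here we ask for the best possible dependence on $\Theta$, which for equal weights is the reciprocal of the minimum frequency. We take $\Theta=\lfloor n^\gamma\rfloor$ equally weighted relabellings of one known tree, with $0<\gamma<1$. If the branches are bounded and sufficiently long, the answer is as follows. (See Section 2.2 for precise statements.)

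| Sequence length | Site sorting |
|---|---|
| $\Theta\ll k\le c\,\Theta\log\log n$ | No method sorts a positive fraction of the sites. |
| $k\ge C\,\Theta\log\log n$ | Almost all sites can be sorted in time $n^{O(\log\log n)}$. |
| $\Theta\log n\le k\le\Theta^{2-\varepsilon}$ | Degree of order $\log n\log\log n$ is necessary and sufficient. |
| $k\ge\Theta^{2+\varepsilon}$ | Constant degree and polynomial time suffice. |

The main result is the lower bound in the third row. Polynomials of degree $O(\log n)$ are a standard proxy for efficient algorithms [24]. For them, the quadratic dependence on $\Theta$ achieved by a variant of the clustering statistic of [17] cannot be improved. Yet an extra factor of $\log\log n$ in the degree brings the dependence down to nearly linear.

The degree bound is an unconditional theorem about polynomials. For general polynomial-time algorithms it is only evidence. The first row applies to all estimators.

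### 1.1. Related work

Steel and Székely [22] used close pairs of leaves to separate two large trees, and [17] built such a statistic from mixed data. Most other work on phylogenetic mixtures concerns identifiability [13, 18]. Sequence-length lower bounds for a single tree appear in [15, 16]. We know of no earlier lower bound, beyond counting, on the dependence on $\Theta$ in the model of [17].

A quadratic barrier is familiar from planted partitions with constant signal per pair of points. There, efficient methods need clusters of size about $\sqrt k$, while clusters of size about $\log k$ are statistically recoverable [3]. See [2, 5] for low-degree bounds in Gaussian clustering. Our thresholds differ because every *subset* of a class carries its own signal, so the information in a class grows exponentially with its size. The weak signal left by a random relabelling is also the subject of the broken sample problem [1, 12] and of [9, 23].

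Low-degree bounds for estimation were introduced by Schramm and Wein [20]. We use the dual certificate method of Sohn and Wein [21], including their idea of letting the certificate depend on the hidden labels. Cumulant bounds for random permutations are due to Féray [7] and were applied to low-degree estimation by Even, Giraud and Verzelen [6]. The bounds of [6] require a signal that is small by a power of the degree. Our signal is constant, and we need the degree up to a constant factor.

Low degree is not an infallible guide on trees. Root reconstruction on a known tree can be easy and still require high degree [11, 14].

## 2. Definitions and results

### 2.1. Basic definitions

**GTR model.** Fix a rate matrix $Q$ on $[r]$ with positive off-diagonal entries, reversible with respect to $\pi$. Its eigenvalues are normalized as $0=\Lambda_0>\Lambda_1=-1\ge\dots\ge\Lambda_{r-1}$. Let $\varphi_0=1,\varphi_1,\dots,\varphi_{r-1}$ be corresponding eigenfunctions, orthonormal in $L^2(\pi)$, and put $B=\max_j\|\varphi_j\|_\infty$.

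For each $n$, fix a binary tree $T$ with $n$ leaves and branch lengths in a fixed interval $[f,g]\subset(0,\infty)$. Write $d$ for its path metric. A *site* on $T$ is the stationary Markov chain with transition matrix $e^{wQ}$ on each edge of length $w$. Two distinct leaves are *close* if at most three edges separate them.

**Definition 2.1 (Relabelled mixture).** Fix $0<\gamma<1$ and let $\Theta=\lfloor n^\gamma\rfloor$. Obtain $T_1,\dots,T_\Theta$ by labelling the leaves of $T$ with $[n]$, independently and uniformly. Let $N=(N^1,\dots,N^k)$ be i.i.d. uniform on $[\Theta]$. Given these, the sites are independent, and site $i$ evolves on $T_{N^i}$. The data are the leaf states $s^i_a$, arranged with sites $i$ as rows and labels $a$ as columns. The *classes* are the sets $\mathcal K_\theta=\{i:N^i=\theta\}$.

This law on mixtures is permutation-invariant in the sense of [17]. Estimators may know $T$, $Q$ and $\Theta$.

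**Definition 2.2 (Degree).** A function of the data has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ entries $s^i_a$. For a random variable $x$, let $\mathrm{Corr}_D(x)$ be the supremum of the correlation coefficients between $x$ and such functions.

**Some notation.** Put $L=\log n$. We always assume that $k\le n^3$ and that $n$ is large. Constants $c,C>0$ do not depend on $n$ or $k$ and may change from line to line. Sums over $u\ne v$ run over ordered pairs of leaves.

### 2.2. Main results

Define
$$\eta=1-\min_{w,x,y}\frac{e^{wQ}(x,y)}{\pi_y},\qquad \lambda=\max_{w,x,\varphi}\sum_y\frac{\pi_y^2\varphi(y)^2}{e^{wQ}(x,y)},$$
where $w\in[f,g]$ and $\varphi$ has mean $0$ and variance $1$ under $\pi$. Then $0<\eta<1$ and $1\le\lambda\le1/(1-\eta)$.

**Assumption 1 (Subcriticality).** In bond percolation on $T$ with parameter $\eta$, the size of the cluster of a vertex has an exponential tail, uniformly in the vertex and in $n$.

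**Assumption 2 (Long branches).** We have $\lambda e^{-2f}<1$ and
$$\limsup_{n\to\infty}\frac{\lambda^2}{n}\sum_{u\ne v}e^{-2d(u,v)}<1.$$

**Remark 2.1.** Assumption 1 holds for every tree if $\eta<1/2$, and for caterpillars for all $f,g$. If $e^{-2f}\le1/2$, Kraft's inequality gives $\sum_{u\ne v}e^{-2d(u,v)}\le2ne^{-4f}$. Hence *both assumptions hold for every tree once $f\ge f_0(Q)$*.

In the symmetric two-state model, $\eta=e^{-f}$ and $\lambda=1/(1-e^{-2f})$. There $f>\log2$ suffices for every tree. For caterpillars the sum is at most $2ne^{-6f}/(1-e^{-2f})+O(1)$, so $f\ge0.41$ suffices.

An estimator $\hat N$ *sorts* $m$ sites if, after some permutation of $[\Theta]$, it agrees with $N$ in at least $m$ coordinates.

**Theorem 1 (Sorting threshold).** *Suppose Assumption 1 holds.*

1. *If $k/\Theta\to\infty$ and $k\le\frac1{2r}\Theta\log\log\Theta$, then for each fixed $\delta>0$, every estimator sorts $\delta k$ sites with probability $o(1)$.*
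2. *If $k\ge C\Theta\log\log\Theta$, an algorithm running in time $n^{O(\log\log n)}$ sorts $(1-o(1))k$ sites with probability $1-o(1)$.*

For the degree bounds we use two targets:
$$x_{\rm site}=\mathbf 1\{N^1=N^2\},\qquad x_{\rm tree}=\#\{\theta:\text{labels 1 and 2 are close in }T_\theta\}.$$
The second depends only on the unordered list of topologies, so any reconstruction algorithm determines it.

**Theorem 2 (Degree lower bound).** *Suppose Assumptions 1 and 2 hold, and fix $0<\varepsilon<1$. If*
$$k\le\Theta^{2-\varepsilon}\qquad\text{and}\qquad D=\Big\lfloor\frac{\varepsilon}{4r}\log\Theta\,\log\log\Theta\Big\rfloor,\tag{1}$$
*then $\mathrm{Corr}_D(x_{\rm site})^2$ and $\mathrm{Corr}_D(x_{\rm tree})^2$ are both $O(\Theta^{-\varepsilon/3})$.*

For $x_{\rm site}$, neither the order of the degree nor the exponent $2$ can be improved.

**Theorem 3 (Matching upper bounds).** *Suppose Assumption 1 holds.*

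1. *If $k\ge\Theta\log n$ and $D\ge C\log\Theta\log\log\Theta$, then $\mathrm{Corr}_D(x_{\rm site})\to1$.*
2. *If $k\ge\Theta^{2+\varepsilon}$ for a fixed $\varepsilon>0$, then $\mathrm{Corr}_D(x_{\rm site})\to1$ for a constant $D$. Moreover, a polynomial-time algorithm sorts all sites with probability $1-o(1)$.*

The next statement shows that the gap also occurs for full reconstruction.

**Corollary 1 (Tree reconstruction).** *Let $T$ be a caterpillar whose branches all have a fixed length $w$. The sequence length needed to recover all topologies with probability $1-o(1)$ is of order $\Theta\log n$, and this is attained in time $n^{O(\log\log n)}$. However, in the symmetric two-state model with $w\ge0.41$, we have $\mathrm{Corr}_D(x_{\rm tree})\to0$ under (1).*

### 2.3. Proof overview

The following picture is informal. Put $\sigma^i_a=\varphi_1(s^i_a)$. For a set $I$ of sites, the sum $n^{-1/2}\sum_a\prod_{i\in I}\sigma_a^i$ is nearly Gaussian. Its variance exceeds $1$ by an amount exponentially small in $|I|$ if $I$ lies in one class, and by a negligible amount otherwise. Summed over subsets, $t$ sites from one class carry information exponential in $t$. This pays for a search through $k^t$ candidates when $t$ is of order $\log\log n$.

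For Theorem 2, we construct a variable $u$ with small second moment such that $\mathbb E[uF]=\mathbb E[xF]$ for every centered $F$ of degree at most $D$.

- *Step 1.* Bound the joint cumulants of the entries in one class (Lemma 3.2).
- *Step 2.* Bound the exponential of their generating function. This is where the value of $D$ is determined (Lemma 3.3).
- *Step 3.* Build $u$ from terms supported on events where the sites involved lie in distinct classes. No set of sites is then used twice in a product, so Step 2 applies (Section 4).

The upper bounds use a kernel that adds up the signals of all subsets at once (Section 5).

## 3. Main lemmas

Assumption 1 is in force from now on.

### 3.1. Useful facts

Write $e^{wQ}=(1-\eta)\mathbf 1\pi+\eta M_w$, where $M_w$ is stochastic and $\pi$-reversible. A site can therefore be generated by opening each edge with probability $\eta$ and running independent stationary chains, with kernels $M_w$, on the open clusters. Comparing eigenvalues gives $e^{-w}\le\eta$. So Assumption 1 yields a constant $C_0$ with
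$$\sum_{v\in V(T)}e^{-d(u,v)}\le C_0\quad\text{for every vertex }u.\tag{2}$$
By reversibility,
$$\mathbb E[\varphi_j(s_u)\varphi_{j'}(s_v)]=\mathbf 1\{j=j'\}\,e^{\Lambda_jd(u,v)}.\tag{3}$$
Every binary tree with $n\ge4$ leaves has at least $n/4$ unordered close pairs [22], and clearly it has $O(n)$.

A *type* on a set $A$ of sites is a vector $S\in\{0,\dots,r-1\}^A$. Let $|S|$ count its nonzero coordinates. For $S\ne0$, put
$$\chi_S=\frac1n\sum_{u\ne v}\prod_{i\in A}e^{\Lambda_{S_i}d(u,v)}\le\frac1n\sum_{u\ne v}e^{-|S|d(u,v)}\le C_0-1.\tag{4}$$

### 3.2. Information in one class

The next proof combines Stirling's formula with anticoncentration, as in the analysis of permutation channels in [23].

**Lemma 3.1 (Relative entropy).** *Let $P_t$ be the law of $t$ sites from one uniformly labelled copy of $T$. Then $\mathrm{KL}(P_t\|\pi^{\otimes tn})\le C(2r)^t$.*

*Proof.* Let $t\ge1$, $m=r^t$ and $p=\pi^{\otimes t}$. Both laws are invariant under column permutations, so we may replace the data by the histogram $\tau\in\mathbb N^m$ of its columns.

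By Stirling's bounds, the multinomial probability of $\tau$ is at least $e^{-m}n^{(1-m)/2}\exp(-n\,\mathrm{KL}(\tau/n\|p))$. Bounding relative entropy by the chi-square divergence and using Parseval's identity,
$$\mathbb E\,n\,\mathrm{KL}(\tau/n\|p)\le\sum_{S\ne0}(1+\chi_S)\le C_0m.$$
Writing $\mathrm H$ for entropy, we obtain
$$\mathrm{KL}(P_t\|\pi^{\otimes tn})\le\tfrac{m-1}2\log n+Cm-\mathrm H(\tau).$$

Let $n'\sim\mathrm{Bin}(n,(1-\eta)^t)$ count the leaves whose pendant edge is closed at all $t$ sites. Given the percolations and the states at the other leaves, $\tau$ is a translate of a multinomial vector with $n'$ trials. If $n'\ge1$, write this vector as independent Poisson variables conditioned on their sum. This shows that its atoms are at most $e\sqrt{n'}\prod_y(n'p_y)^{-1/2}$. Hence
$$\mathrm H(\tau)\ge\tfrac{m-1}2\,\mathbb E\log(n'\vee1)-Ctm.$$
Finally,
$$\mathbb E\log\frac n{n'\vee1}\le\log\mathbb E\frac{2n}{n'+1}\le\log\frac2{(1-\eta)^t}.$$
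So the relative entropy is at most $Ctr^t$. ∎

### 3.3. Cumulants

A *pattern* $\alpha$ is a set of triples $(i,a,j)\in[k]\times[n]\times[r-1]$ with at most one triple in each cell $(i,a)$. Let $c(\alpha)$ be its number of columns. Each of these columns has a type in the obvious way. The monomials
$$X^\alpha=\prod_{(i,a,j)\in\alpha}\varphi_j(s^i_a),\qquad|\alpha|\le D,$$
span the functions of degree at most $D$.

Let $\mathbb E^\circ$ refer to the model in which all $k$ sites come from one uniformly labelled tree. Let $x^\circ$ indicate that labels 1 and 2 are close in that tree. In this model, $\kappa_\alpha$ denotes the joint cumulant of the factors of $X^\alpha$, and $\kappa'_\alpha$ denotes the joint cumulant of these factors and $x^\circ$.

**Lemma 3.2 (Cumulant bounds).** *Let $1\le|\alpha|\le L^2$.*

1. *If $c(\alpha)=1$, then $\kappa_\alpha=0$.*
2. *If $c(\alpha)=2$, then $\kappa_\alpha=0$ unless both columns have the same type $S$. In that case its value $\kappa_S$ satisfies $n|\kappa_S|\le\chi_S+C|S|^{|S|}/n$.*
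3. *We have $|\kappa_\alpha|\le L^{C|\alpha|}n^{1-c(\alpha)}$. If $\alpha$ has $j$ columns outside $\{1,2\}$, then $|\kappa'_\alpha|\le L^{C|\alpha|}n^{-1-j}$.*

*Proof.* The entries of one column are independent with law $\pi$, which gives (1).

By (3), a subpattern of a two-column pattern has moment zero unless its two types agree. If both equal $S'$, the moment is $\chi_{S'}/(n-1)$. In the moment–cumulant formula, the partitions with two or more blocks therefore contribute at most $|S|^{|S|}(C_0/(n-1))^2$. This gives (2).

For (3), let $Z_1,\dots,Z_m$ be the variables in the cumulant, where we may assume $m\ge2$. Let $\mathcal J$ be the set of columns involved, including 1 and 2 if $x^\circ$ is present, and put $\nu=|\mathcal J|$. Take $m$ independent copies of the model and let $\omega=e^{2\pi\sqrt{-1}/m}$. Good's formula [8] states that
$$\kappa(Z_1,\dots,Z_m)=\frac1m\,\mathbb E\prod_{e=1}^m\sum_{l=1}^m\omega^lZ_e^{(l)}.\tag{5}$$

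The *record* of a column in one copy consists of its leaf in $T$ and, for each row of $\alpha$, the open cluster of that leaf together with its states. The *territory* of the column is the union of these clusters over all rows and all copies. Form a graph $\Gamma$ on $\mathcal J$ by joining columns whose territories are within three edges of each other.

We claim that disconnected $\Gamma$ contribute nothing to (5). Fix $a_0\in\mathcal J$, and consider the event that the component of $a_0$ is a given proper subset $\mathcal J_0$. On this event, the probability of the records in any one copy is $(n-\nu)!/n!$ times a weight for $\mathcal J_0$ times a weight for its complement, because the two groups of clusters involve disjoint edges. Shifting the copy index cyclically in the records of $\mathcal J_0$ alone thus preserves both the event and the probability.

If $x^\circ$ is present and $\mathcal J_0$ separates 1 from 2, then $x^\circ$ vanishes in every copy. Otherwise the shift multiplies the product in (5) by $\omega^{m_0}$, where $0<m_0<m$ counts the variables attached to $\mathcal J_0$. The claim follows, and
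$$|\kappa|\le(mB)^m\,\mathbb P[\Gamma\text{ is connected}].$$

Condition on the percolations, of which there are at most $m^2$, and let $s_*$ be the largest cluster size. Call two leaves *linked* if they lie in clusters, from any of these percolations, that are within three edges of each other. A leaf is linked to at most $Cm^4s_*^2$ leaves.

If $\Gamma$ is connected, it has a spanning tree in which each edge is witnessed by linked leaves in some pair of copies. There are at most $\nu^\nu m^{2\nu}$ choices of the tree and the copies. Expose the leaves column by column along the spanning tree. Each choice then has conditional probability at most $(Cm^4s_*^2/(n-\nu))^{\nu-1}$.

Assumption 1 and a union bound give $\mathbb E s_*^{2\nu}\le(C(L+\nu))^{2\nu}$. Since $m,\nu\le|\alpha|+2$, we conclude that $|\kappa|\le L^{C|\alpha|}n^{1-\nu}$. ∎

### 3.4. Generating functions

In this subsection and in Section 4, $D$ is given by (1). Let $\mathbb A$ be the commutative algebra with basis $\{y^\alpha:|\alpha|\le D\}$ and the following product. If $\alpha,\beta$ use disjoint cells and $|\alpha|+|\beta|\le D$, then $y^\alpha y^\beta=y^{\alpha\cup\beta}$. Otherwise $y^\alpha y^\beta=0$.

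We write $|F|$ and $\preceq$ for coefficientwise absolute value and order, and set $\|F\|_z^2=\sum_\alpha z^{|\alpha|}F_\alpha^2$. Cauchy–Schwarz applied to $(FG)_\alpha=\sum_{\beta\subseteq\alpha}F_\beta G_{\alpha\setminus\beta}$ gives
$$\|FG\|_z\le\|F\|_{z_1}\|G\|_{z_2}\qquad\text{if }z/z_1+z/z_2\le1.\tag{6}$$

Let $\mathbf X=\sum_\alpha X^\alpha y^\alpha$, and let $\mathbf X_A$ be its part with rows in $A$. For $I\ne\emptyset$, put $h_I=\sum\kappa_\alpha y^\alpha$ and $h'_I=\sum\kappa'_\alpha y^\alpha$, summing over patterns whose row set is exactly $I$. The moment–cumulant relations read
$$\mathbb E^\circ\mathbf X_A=\exp\sum_{\emptyset\ne I\subseteq A}h_I,\qquad \mathbb E^\circ[(x^\circ-\mathbb E^\circ x^\circ)\mathbf X_A]=\sum_{\emptyset\ne R\subseteq A}h'_R\;\mathbb E^\circ\mathbf X_A.\tag{7}$$
Define
$$W_A=\exp\sum_{I\subseteq A,\ |I|\ge2}|h_I|.$$
Below, $\Theta^{o(t)}$ means at most $\Theta^{\delta_nt}$, with $\delta_n\to0$ independent of $t$.

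**Lemma 3.3 (Norm bounds).** *Suppose Assumption 2 holds. There is a constant $\lambda_1>\lambda$ such that, for $1\le t=|A|\le2D$, $\emptyset\ne R\subseteq A$ and any fixed $z$,*
$$\|W_A\|_{\lambda_1}^2\le\Theta^{\varepsilon t/4+o(t)},\qquad\|h'_R\|_z^2\le n^{-2}\Theta^{o(t)}.$$

*Proof.* Call $t$ *small* if $t\le(\log L)^3$, and *large* otherwise. For small $t$ we have $L^{Ct}=n^{o(1)}$. For large $t$ we have $L^{CD}=\Theta^{o(t)}$, because $D=O(L\log L)$.

At most $n^jL^{Cs}$ patterns have rows in $A$, size $s$, and $j$ columns outside $\{1,2\}$. Such patterns satisfy $s\le\min(D,t(j+2))$. By Lemma 3.2(3),
$$\|h'_R\|_z^2\le n^{-2}\sum_{j\ge0}n^{-j}L^{C\min(D,\,t(j+2))}.$$
This proves the second bound for both small and large $t$.

The coefficient of $y^\alpha$ in $W_A$ is the sum of $\prod_\beta|\kappa_\beta|$ over partitions of $\alpha$ into blocks $\beta$ with at least two rows each. Only blocks with at least two columns contribute, so this coefficient is at most $L^{C|\alpha|}n^{-c(\alpha)/2}$. Counting patterns as above gives $\|W_A\|_z^2\le L^{CD}$ for fixed $z$. This settles large $t$.

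Now let $t$ be small. Choose $\lambda<\lambda_1<\lambda_2$ so that Assumption 2 also holds with $\lambda_2$ in place of $\lambda$. Call a block *clean* if it has exactly two columns and shares neither with another block.

Group the remaining blocks into connected components according to shared columns. A component with $v$ columns satisfies $\sum_\beta(c(\beta)-1)\ge2v/3$. Indeed, the sum is at least $v-1$, and if $v=2$ there are at least two blocks. Therefore $W_A\preceq UV$, where $U$ collects the partitions with only clean blocks, and
$$V=\sum_{\alpha\text{ with rows in }A}L^{C|\alpha|}n^{-2c(\alpha)/3}y^\alpha.$$
At most $(nr^t)^v$ patterns have $v$ columns, and they have size at most $tv$. So for fixed $z$,
$$\|V\|_z^2\le\sum_{v\ge0}\big(n^{-1/3+o(1)}\big)^v\le2.$$
By (6), it remains to bound $\|U\|_{\lambda_2}$.

By Lemma 3.2(2), a pattern occurring in $U$ has an even number $2j_S$ of columns of each type $S$, and only types with $|S|\ge2$ occur. Its coefficient is $\prod_S(2j_S-1)!!\,|\kappa_S|^{j_S}$. There are at most $\prod_Sn^{2j_S}/(2j_S)!$ such patterns. For $0<\zeta\le1$, put $x_S=n|\kappa_S|(\zeta\lambda_2)^{|S|}$. Then
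$$\|U\|^2_{\zeta\lambda_2}\le\prod_{|S|\ge2}\sum_{j\ge0}\binom{2j}j\Big(\frac{x_S}2\Big)^{2j}.$$
Distinct leaves satisfy $\lambda_2e^{-d(u,v)}<1$. So (4) and Assumption 2 give $\lambda_2^{|S|}\chi_S\le1-\delta$ for a constant $\delta>0$ and all $|S|\ge2$. Hence $x_S\le(1-\delta)\zeta^{|S|}+n^{-1/2}$. Each series above converges to $(1-x_S^2)^{-1/2}$, and
$$\|U\|^2_{\zeta\lambda_2}\le\exp\Big(C\sum_Sx_S^2\Big)\le\exp\big(Ce^{r\zeta^2t}\big).$$
Take $\zeta^2=\min\{1,\log\log\Theta/(2rt)\}$. Since $U$ has degree at most $D$, and $\max(1,x)\le e^x$ for $x\ge0$,
$$\|U\|_{\lambda_2}^2\le\zeta^{-D}e^{C\sqrt{\log\Theta}}\le\exp\Big(\frac{rtD}{\log\log\Theta}\Big)\Theta^{o(1)}\le\Theta^{\varepsilon t/4+o(1)}.\qquad∎$$

### 3.5. Large-tree concentration

Recall that $\sigma^i_a=\varphi_1(s^i_a)$. Let $q_\theta$ be the matrix with zero diagonal and off-diagonal entries $e^{-d_{T_\theta}(a,b)}$. We use the Frobenius inner product and norm. The first lemma is an iterated form of the Hanson–Wright inequality [10].

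**Lemma 3.4 (Quadratic forms).** *Condition on the trees and on $N$. Let $A$ be a set of $t$ sites, and let $K$ be a symmetric matrix with zero diagonal that is independent of these sites. Let $\ell$ be a fixed affine function. Except with probability $te^{-L^3}$,*
$$\Big|\sum_{a,b}K(a,b)\Big(\prod_{i\in A}\ell(\sigma_a^i\sigma_b^i)-\prod_{i\in A}\ell(q_{N^i}(a,b))\Big)\Big|\le C^tL^4\|K\|_F.$$

*Proof.* Replace one factor at a time, conditioning on the other sites. By Markov's inequality with $p=L^3$, it suffices to show, for one site and $p\ge2$, that
$$\|\sigma^\top K\sigma-\mathbb E\sigma^\top K\sigma\|_p\le Cp\|K\|_F.$$
We use the inequality $\|\sum Y_u\|_p^2\le(p-1)\sum\|Y_u\|_p^2$ for martingale differences [19].

Root the tree and list parents before children. For $j\ge1$, put $\xi^j_u=\varphi_j(s_u)-e^{\Lambda_jw}\varphi_j(s_{u^-})$, where $u^-$ is the parent of $u$ and $w$ is the length of the edge between them. At the root omit the second term. These are bounded martingale differences.

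We have $(\varphi_j(s_v))_v=G_j\xi^j$, where $G_j(v,u)=e^{\Lambda_jd(u,v)}$ if $u$ is $v$ or an ancestor of $v$, and $G_j(v,u)=0$ otherwise. By (2), $\|G_j\|_{\rm op}\le C_0$. In particular,
$$\Big\|\sum_va_v\varphi_j(s_v)\Big\|_p\le C\sqrt p\,\|a\|_2.\tag{8}$$

Write $\sigma^\top K\sigma=\xi^\top K'\xi$, with $\xi=\xi^1$ and $\|K'\|_F\le C_0^2\|K\|_F$. Two applications of the martingale inequality bound the off-diagonal part $2\sum_v\xi_v\sum_{u<v}K'_{uv}\xi_u$ by $Cp\|K'\|_F$ in $L^p$.

On the diagonal, the terms $\xi_u^2-\mathbb E[\xi_u^2\mid s_{u^-}]$ are bounded martingale differences. The remaining terms $\mathbb E[\xi_u^2\mid s_{u^-}]-\mathbb E\xi_u^2$ are linear combinations of the $\varphi_j(s_{u^-})$, $j\ge1$, with bounded coefficients. Each vertex has at most three children, so (8) bounds their contribution. ∎

**Lemma 3.5 (Overlaps).** *Except with probability $\Theta^2e^{-L^3}$, we have $\langle q_\theta,q_{\theta'}\rangle\le L^7$ for all $\theta\ne\theta'$.*

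*Proof.* Expand the $p$th moment, with $p=\lceil L^3\rceil$, according to the equalities among the $2p$ labels. There are at most $(2p)^{2p}$ cases. Each defines a loopless multigraph with $v\le2p$ vertices and at most $v/2$ components.

Apply (2) along a spanning forest. The product of the edge weights $e^{-d}$, summed over injections of the vertices into the leaves, is then at most $n^{v/2}C_0^v$. So each case contributes at most $(n^{v/2}C_0^v)^2(n-v)!/n!\le C^p$. Thus the $L^p$ norm of the overlap is at most $Cp^2$, and Markov's inequality applies. ∎

## 4. Constructing the dual certificate

Call a set of sites *pure* if it lies in one class, and *rainbow* if its members lie in distinct classes. A *hypergraph* is a family of sets of sites, each of size at least two. It is pure if each of its edges is pure.

Put $e_I=\exp(h_I)-1$ and $e_H=\prod_{I\in H}e_I$. Every monomial of $e_H$ has row set $\bigcup H$. We may therefore restrict attention to hypergraphs covering at most $D$ sites.

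Given $N$, the classes are independent. So (7) yields
$$\mathbf M:=\mathbb E[\mathbf X\mid N]=\exp\Big(\sum_ih_{\{i\}}\Big)\sum_H\mathbf 1\{H\text{ pure}\}\,e_H\tag{9}$$
and
$$\mathbb E[(x_{\rm tree}-\mathbb Ex_{\rm tree})\mathbf X\mid N]=\sum_{R\ne\emptyset}h'_R\,\mathbf 1\{R\text{ pure}\}\,\mathbf M.\tag{10}$$

### 4.1. Dual variables

The next lemma adapts the treatment of binary observations in [20]. It uses the noise on the pendant edges.

**Lemma 4.1 (Duality).** *For every $\mathbb A$-valued function $\mathbf c$ of $N$, there is a random variable $u$ with*
$$\mathbb E[u\mathbf X]=\mathbb E[\mathbf c\,\mathbf M],\qquad\mathbb Eu^2\le\mathbb E\|\mathbf c\|_\lambda^2.$$

*Proof.* Let $\mathcal G$ be generated by $N$, the trees, and the states at all internal vertices. Given $\mathcal G$, the entries $s^i_a$ are independent, and the law $p_{ia}$ of each is a row of some $e^{wQ}$. Put
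$$\psi_{iaj}=\frac{\pi(s_a^i)\,\varphi_j(s^i_a)}{p_{ia}(s^i_a)},\qquad\psi^\beta=\prod_{(i,a,j)\in\beta}\psi_{iaj},\qquad u=\sum_\beta\mathbf c_\beta\psi^\beta.$$
For $j\ge1$ and $j'\ge0$, we have $\mathbb E[\psi_{iaj}\varphi_{j'}(s^i_a)\mid\mathcal G]=\mathbf 1\{j=j'\}$. Hence
$$\mathbb E[\psi^\beta X^\alpha\mid\mathcal G]=\mathbf 1\{\beta\subseteq\alpha\}\,\mathbb E[X^{\alpha\setminus\beta}\mid\mathcal G],$$
which gives the identity.

The $\psi^\beta$ with different sets of cells are conditionally orthogonal. For a fixed set of cells, their conditional Gram matrix is a tensor product of matrices of operator norm at most $\lambda$. This gives the inequality. ∎

### 4.2. Rainbow expansion

Fix a set $R$ of sites with $1\le|R|\le D$, and write $\bar H=R\cup\bigcup H$. Define numbers $a_H$ recursively by
$$\mathbb P[R\text{ and }H\text{ pure}]=\sum_{G\subseteq H}a_G\,\mathbb P[H\setminus G\text{ pure}\mid\bar G\text{ rainbow}].\tag{11}$$
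The coefficient of $a_H$ on the right is $1$, so this determines $a_H$.

**Lemma 4.2 (Coefficients).** *If $|\bar H|=t$, then $|a_H|\le t^t\Theta^{1-t}$.*

*Proof.* We first show, by induction on the number of edges, that $a_H=0$ when $H\cup\{R\}$ is disconnected. Write $H=H_1\sqcup H_2$, where $H_1$ consists of the edges in the component of $R$. By induction, only $G=H$ and $G\subseteq H_1$ contribute to (11). The event that $H_2$ is pure is independent of the classes of the sites in $\bar H_1$. So, by (11) for $H_1$, the terms with $G\subseteq H_1$ already add up to the left side. Thus $a_H=0$.

Now let $H\cup\{R\}$ be connected. The left side of (11) is $\Theta^{1-t}$. For $G\ne H$, every component of $H\setminus G$ meets $\bar G$. The conditional probability vanishes unless each component meets $\bar G$ in exactly one site, and then it equals $\Theta^{|\bar G|-t}$. In that case $\bar G\ne\bar H$. Also $G$ is determined by $\bar G$, since it consists of all edges of $H$ contained in $\bar G$.

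It follows by induction that $|a_H|\le b_t\Theta^{1-t}$, where $b_t=1+\sum_{s=1}^{t-1}\binom tsb_s$. The number $b_t$ counts ordered partitions of a $t$-set, so $b_t\le t^t$. ∎

Define
$$c_{R,A}=\sum_{H:\,\bar H=A}a_He_H,\qquad\mathbf c_R=\sum_{A\supseteq R,\ |A|\le2D}\frac{\mathbf 1\{A\text{ rainbow}\}}{\mathbb P[A\text{ rainbow}]}\,c_{R,A}.$$
The denominators are at least $1/2$, since $D^2=o(\Theta)$.

**Lemma 4.3 (Certificate).** *We have $\mathbb E[\mathbf c_R\mathbf M]=\mathbb E[\mathbf 1\{R\text{ pure}\}\mathbf M]$. Under Assumption 2, with $t=|A|$,*
$$\|c_{R,A}\|_{\lambda_1}^2\le\Theta^{2-2t+\varepsilon t/4+o(t)}.$$

*Proof.* By (9),
$$\mathbb E[\mathbf c_R\mathbf M]=\exp\Big(\sum_ih_{\{i\}}\Big)\sum_{G,J}a_G\,\mathbb P[J\text{ pure}\mid\bar G\text{ rainbow}]\,e_Ge_J.$$
If $G$ and $J$ share an edge, the probability is zero. Otherwise $e_Ge_J=e_{G\cup J}$. Grouping terms by $H=G\cup J$ and applying (11) proves the identity.

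Next,
$$\sum_{H:\,\bar H=A}|e_H|\preceq\prod_{I\subseteq A,\ |I|\ge2}(1+|e_I|)\preceq W_A.$$
The bound follows from Lemmas 3.3 and 4.2, as $t^{2t}=\Theta^{o(t)}$. ∎

## 5. Site sorting

### 5.1. Testing a small set of sites

Put
$$\rho=e^{-3g}/B^4,\qquad\Delta=1+\rho e^{-3g}=1+\rho^2B^4,\qquad t=\Big\lceil\frac{12\log L}{\log\Delta}\Big\rceil,$$
and let
$$\mu_s=\sum_{u\ne v}e^{-d(u,v)}\big(1+\rho e^{-d(u,v)}\big)^s.$$
For a set $A$ of $t$ sites and a site $j\notin A$, define
$$K_A(a,b)=\mathbf 1\{a\ne b\}\prod_{i\in A}(1+\rho\sigma_a^i\sigma_b^i),\qquad Z(A,j)=\frac1{\mu_t}\sum_{a,b}K_A(a,b)\,\sigma^j_a\sigma^j_b.$$
The statistic $Z(A,j)$ has degree at most $2t+2$.

**Lemma 5.1 (Purity test).** *There is a constant $c_1>0$ such that, except with probability $e^{-L^3/2}$, the following holds for all $(A,j)$. Let $m$ be the number of sites of $A$ outside the class of $j$. If $m=0$, then $Z(A,j)=1+O(L^{-2})$. If $m\ge1$, then $|Z(A,j)|\le e^{-c_1m}$.*

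*Proof.* There are $e^{O(L\log L)}$ pairs $(A,j)$, so the applications of Lemma 3.4 below hold for all of them simultaneously. Note that $C^t=n^{o(1)}$. Let $\theta=N^j$.

First, $(1+\rho\sigma_a\sigma_b)^2\le\Delta+2\rho\sigma_a\sigma_b$. Lemma 3.4 for the matrix with all off-diagonal entries $1$, followed by (2), gives
$$\|K_A\|_F^2\le\sum_{a\ne b}\prod_{i\in A}\big(\Delta+2\rho q_{N^i}(a,b)\big)+n^{1+o(1)}\le2n^2\Delta^t.$$
Second, Lemma 3.4 for site $j$ and the matrix $K_A$ gives
$$\mu_tZ(A,j)=\langle K_A,q_\theta\rangle+O(L^4n\Delta^{t/2}).$$
Third, Lemma 3.4 for the sites in $A$ and the matrix $q_\theta$ gives
$$\langle K_A,q_\theta\rangle=\sum_{a,b}q_\theta(a,b)\prod_{i\in A}\big(1+\rho q_{N^i}(a,b)\big)+O(n^{1/2+o(1)}).$$
By Lemma 3.5, the last sum is within $t2^tL^7$ of $\mu_{t-m}$.

The close pairs give $\mu_t\ge cn\Delta^t$. Since $\Delta^t\ge L^{12}$, we get
$$Z(A,j)=\mu_{t-m}/\mu_t+O(\Delta^{-t/6}).$$
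This proves the case $m=0$.

The sequence $\mu_s$ is log-convex. Together with (2) and the close pairs, this gives $\mu_{s+1}/\mu_s\ge\mu_1/\mu_0\ge1+c$. So for a small constant $c_1$ and $1\le m\le t$,
$$|Z(A,j)|\le e^{-3c_1m}+Ce^{-3c_1t}\le e^{-c_1m}.\qquad∎$$

### 5.2. Testing a pair of sites

With more sites, a weighted version of the clustering statistic of [17] is enough. For $i\ne j$, let $\hat q$ have zero diagonal, and for $a\ne b$ let $\hat q(a,b)$ be the average of $\sigma^l_a\sigma^l_b$ over $l\notin\{i,j\}$. Put
$$\mu=\frac1\Theta\sum_{u\ne v}e^{-3d(u,v)}\ge\frac{cn}\Theta,\qquad Z_{ij}=\frac1\mu\sum_{a,b}\hat q(a,b)\,\sigma^i_a\sigma^i_b\sigma^j_a\sigma^j_b.$$
This statistic has degree at most six.

**Lemma 5.2 (Pair test).** *If $k\ge\Theta^{2+\varepsilon}$, there is $\delta>0$ such that, except with probability $e^{-L^3/2}$, we have $|Z_{ij}-\mathbf 1\{N^i=N^j\}|\le n^{-\delta}$ for all $i\ne j$.*

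*Proof.* Let $\bar q=\Theta^{-1}\sum_\theta q_\theta$. Given the trees, the sites are i.i.d. By Hoeffding's inequality, all entries of $\hat q-\bar q$ are at most $L^2/\sqrt k$ in absolute value, except with probability $e^{-cL^4}$. Lemma 3.5 gives $\|\bar q\|_F^2\le C_0n/\Theta+L^7$.

Apply Lemma 3.4 to the sites $i,j$ and the matrix $\hat q$. Then replace $\hat q$ by $\bar q$, using (2). The result is
$$\mu Z_{ij}=\sum_{a,b}\bar q(a,b)\,q_{N^i}(a,b)\,q_{N^j}(a,b)+O\Big(L^6\big(\sqrt{n/\Theta}+n/\sqrt k\big)\Big).$$
By Lemma 3.5, the sum equals $\mu\mathbf 1\{N^i=N^j\}+O(L^7)$. After division by $\mu$, the total error is $O(L^7(\sqrt{\Theta/n}+\Theta/\sqrt k))$, which is polynomially small. ∎

## 6. Proof of main theorems

**Proof of Theorem 2.** Suppose that $\mathbb E[uF]=\mathrm{Cov}(x,F)$ for all centered $F$ of degree at most $D$. Then $\mathrm{Corr}_D(x)^2\le\mathbb Eu^2/\mathrm{Var}\,x$ by Cauchy–Schwarz.

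For $x_{\rm site}$, Lemmas 4.1 and 4.3 provide such a $u$, with $\mathbf c=\mathbf c_{\{1,2\}}$. A monomial of $c_{\{1,2\},A}$ determines $A$, which is the union of its row set with $\{1,2\}$. Hence the squared norms add, and
$$\mathbb Eu^2\le4\sum_{t\ge2}k^{t-2}\Theta^{2-2t+\varepsilon t/3}=O(\Theta^{-2+2\varepsilon/3}).$$
Since $\mathrm{Var}\,x_{\rm site}\ge1/(2\Theta)$ and $\varepsilon<1$, the first bound follows.

For $x_{\rm tree}$, take $\mathbf c=\sum_{1\le|R|\le D}h'_R\mathbf c_R$. By (10) and Lemmas 4.1 and 4.3, the resulting $u$ has the required property. The part of $\mathbf c$ with row set $A$ is $\sum_{\emptyset\ne R\subseteq A}h'_Rc_{R,A}$, multiplied by a scalar in $[0,2]$. By (6) and Lemmas 3.3 and 4.3, its squared $\lambda$-norm is at most $n^{-2}\Theta^{2-2t+\varepsilon t/3}$, where $t=|A|$. Hence
$$\mathbb Eu^2\le n^{-2}\sum_{t\ge1}k^t\Theta^{2-2t+\varepsilon t/3}=O(n^{-2}\Theta^{2-2\varepsilon/3}).$$
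The variable $x_{\rm tree}$ is binomial, with $\Theta$ trials and success probability of order $1/n$. So its variance is at least $c\Theta/n$. As $\Theta\le n$, the second bound follows. ∎

**Proof of Theorem 1.** (1) By Lemma 3.1, the mutual information between $N$ and the data is at most
$$\sum_\theta C\,\mathbb E(2r)^{|\mathcal K_\theta|}\le C\Theta e^{2rk/\Theta}\le C\Theta\log\Theta=o(k\log\Theta).$$
An estimator independent of $N$ sorts $\delta k$ sites with probability at most
$$p_0=\Theta!\,2^k\Theta^{-\delta k}=\Theta^{-(1-o(1))\delta k}.$$
Apply the data processing inequality to the event of success. It shows that any estimator succeeds with probability at most $(C\Theta\log\Theta+\log2)/\log(1/p_0)=o(1)$.

(2) Compute all $Z(A,j)$, in time $k^{t+1}n^{O(1)}=n^{O(\log\log n)}$. Merge the sites of $A\cup\{j\}$ whenever $Z(A,j)>(1+e^{-c_1})/2$. By Lemma 5.1, with probability $1-o(1)$ this finds exactly the classes with more than $t$ sites. If $k\ge2t\Theta$, a given site lies in such a class with probability $1-o(1)$. Markov's inequality completes the proof. ∎

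**Proof of Theorem 3.** Write $x=x_{\rm site}$. In each part it suffices to find $F$ of the stated degree with $\|F-x\|_2=o(\Theta^{-1/2})$.

(1) Let $Y_s$ be the number of $s$-subsets of $\{3,\dots,k\}$ contained in the class of site 1. These variables are independent of $x$. Since $k/\Theta\gg t^2$, the means $\mathbb EY_s=\binom{k-2}s\Theta^{-s}$ increase for $0\le s<t$. For independent uniform $s$-subsets $I,I'$ of $\{3,\dots,k\}$,
$$\frac{\mathbb EY_s^2}{(\mathbb EY_s)^2}=\mathbb E\,\Theta^{|I\cap I'|}\le(1+2t\Theta/k)^t=1+o(1).\tag{12}$$
Let $p=\lceil4L/c_1\rceil$ and
$$F=\frac1{\mathbb EY_{t-1}}\sum_{|A|=t,\ 2\in A,\ 1\notin A}Z(A,1)^p.$$
Its degree is at most $(2t+2)p=O(L\log L)$.

On the event of Lemma 5.1, the sets $A$ for which $A\cup\{1\}$ is pure contribute
$$(1+O(1/L))\,x\,Y_{t-1}/\mathbb EY_{t-1}.$$
By (12), this differs from $x$ by $o(\Theta^{-1/2})$ in $L^2$.

The number of sets $A$ with $m\ge1$ sites outside the class of site 1 is at most $k^m(Y_{t-m}+Y_{t-m-1})$, where $Y_{-1}=0$. Each satisfies $|Z(A,1)|^p\le n^{-4m}$. By (12) and $k\le n^3$, their total contribution has $L^2$ norm $O(1/n)$.

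Finally, $|F|\le e^{O(L^2)}$ always. The exceptional event has probability at most $e^{-L^3/2}$, so its contribution is negligible.

(2) By Lemma 5.2, comparing each $Z_{ij}$ with $1/2$ sorts all sites. For the correlation, take $F=Z_{12}^p$ with a fixed integer $p>1/\delta$. As $|F|\le n^{O(1)}$ always,
$$\|F-x\|_2\le O(n^{-\delta}\Theta^{-1/2})+O(1/n).\qquad∎$$

**Proof of Corollary 1.** Let $k\ge C\Theta L$ with $C$ large. With probability $1-o(1)$, every class has at least $CL/2$ sites, and the algorithm of Theorem 1 sorts all of them.

We then use empirical correlations, as in distance methods [4]. By Hoeffding's inequality, with probability $1-o(1)$, the average of $\sigma_a^i\sigma_b^i$ over each class $\mathcal K_\theta$ is within $(e^{-3w}-e^{-4w})/3$ of $q_\theta(a,b)$ for all $a\ne b$. This identifies the close pairs of each tree, and these determine a labelled caterpillar.

Conversely, there are $r^{nk}$ data sets, and each multiset of topologies has probability at most $\Theta!\,(8/n!)^\Theta$. The product of these two numbers bounds the success probability of any estimator. It tends to zero if $k\le\Theta L/(2\log r)$.

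The last assertion follows from Theorem 2 and Remark 2.1. ∎

## 7. Concluding remarks

We leave three questions open.

- Assumption 2 enters only through Lemma 3.3, where it makes the series for $U$ converge. We prove no degree lower bound for short branches, and the exponent $2$ should not be presumed to persist there.
- The two parts of Theorem 1 differ by a constant factor. It would be interesting to know whether the threshold is sharp.
- Theorem 2 concerns polynomials. Can hardness for all polynomial-time algorithms be derived from an established conjecture? Any such reduction must be compatible with the $n^{O(\log\log n)}$ algorithm of Theorem 1.

## References

[1] Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields* 131 (2005).

[2] A. Carpentier and N. Verzelen. The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions. arXiv:2611.25163.

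[3] Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. arXiv:1402.1267.

[4] P. L. Erdős, M. Steel, L. Székely and T. Warnow. A few logs suffice to build (almost) all trees (I). *Random Structures Algorithms* 14 (1999).

[5] B. Even, C. Giraud and N. Verzelen. Computation-information gap in high-dimensional clustering. *COLT* (2024).

[6] B. Even, C. Giraud and N. Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946.

[7] V. Féray. Weighted dependency graphs. *Electron. J. Probab.* 23 (2018).

[8] I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.* 78 (1975).

[9] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[10] D. L. Hanson and F. T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. *Ann. Math. Statist.* 42 (1971).

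[11] H. Huang and E. Mossel. Low degree hardness for broadcasting on trees. arXiv:2402.13359.

[12] S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

[13] B. Kagy and S. Sullivant. Identifiability of large phylogenetic mixtures for many phylogenetic model structures. arXiv:2508.05832.

[14] F. Koehler and E. Mossel. Reconstruction on trees and low-degree polynomials. arXiv:2109.06915.

[15] E. Mossel. On the impossibility of reconstructing ancestral data and phylogenies. *J. Comput. Biol.* 10 (2003).

[16] E. Mossel. Phase transitions in phylogeny. *Trans. Amer. Math. Soc.* 356 (2004).

[17] E. Mossel and S. Roch. Phylogenetic mixtures: Concentration of measure in the large-tree limit. *Ann. Appl. Probab.* 22 (2012), 2429–2459.

[18] J. A. Rhodes and S. Sullivant. Identifiability of large phylogenetic mixture models. arXiv:1011.4134.

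[19] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22 (2009).

[20] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50 (2022).

[21] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

[22] M. Steel and L. Székely. On the variational distance of two trees. *Ann. Appl. Probab.* 16 (2006).

[23] J. Tang and Y. Polyanskiy. Capacity of noisy permutation channels. *IEEE Trans. Inform. Theory* 69 (2023).

[24] A. S. Wein. Computational complexity of statistics: New insights from low-degree polynomials. arXiv:2506.10748.
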